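# Direct-Sum Theorems for the Memory Traffic of Mixture-of-Experts on Batches of Independent Tokens

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Batch-aware routing lowers the memory traffic of a Mixture-of-Experts (MoE) model by choosing one set of experts for a whole batch. We ask how much this coordination can gain over the best model in which every token is routed alone. The obvious simulation leaves room for a gain equal to the batch size $n$. For tokens that are i.i.d. and independent of the learned weights, we prove much smaller bounds that hold on every task and for arbitrarily coded experts. If an $L$-layer batch-aware network computes batch-independent hidden states exactly, then a token-level network with shared weights computes them with $O(L\log n)$ times the traffic in expectation. For a single lossy layer with $h$-bit labels, one shared expert and top-1 routing match its cross-entropy within $\varepsilon$ with $O((h/\varepsilon)^3\log^3 n)$ times the traffic. For fixed $h/\varepsilon$, routing bits grow by a factor $O(\log n)$. For one layer, we determine the trade-off between the two overheads up to constants whenever the traffic overhead lies between $\log^4 n$ and $n$. The conversion is information-theoretic and builds a new, possibly much larger, expert pool. New experts are necessary: on a frozen pool, batch-aware routing can save a factor $\Omega(\sqrt n)$.

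## 1 INTRODUCTION

A sparse MoE layer reads few weights for one token, but a batch must read every expert that any of its tokens requests. There are two architectural responses. The first places common knowledge in shared experts, which are read once per batch, and routes each token separately for the rest (Dai et al., 2024). The second coordinates the tokens. Batch-aware hierarchical routing (BAR; Anonymous, 2027) selects $k$ of $N$ experts from a summary of the batch and trains the experts under this constraint.

The traffic guarantee for BAR compares $k$ loaded experts with $N$. It leaves open whether coordination can achieve something that a well-designed token-level model cannot. Experts trained for batch-level use could, for example, form a code in which $k$ experts answer $n$ tokens together while a single token needs almost as many. We show that such codes exist. Any general comparison must therefore allow the experts to be redesigned.

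The comparison must also count *routing bits*, the bits that specify which weights to load. Without a limit on them, one could store a separate expert for every possible input. This leads to a direct-sum question.

> If $A$ routing bits and $B$ loaded bits serve $n$ tokens together, can each token be served alone with about $A/n$ routing bits and $B/n$ loaded bits, once about $B$ shared bits have been read?

We answer it positively, up to the overheads below, in two settings. Throughout, tokens are i.i.d. and independent of the learned weights, which models a decoding batch of unrelated requests. Computation is free. Each layer is charged at least one routing bit and one loaded bit per token, or one loaded label per token in the lossy setting. The contributions are as follows.

1. **Lossless networks of any depth.** Suppose that the hidden states of an $L$-layer batch-aware network do not depend on a token's batchmates. Each token can then be served alone with $O(B/n)$ expected loaded bits, after $O(LB\log n)$ expected shared bits (Theorem 1).

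2. **Lossy single layers on every prediction task.** A layer with one shared expert and top-1 routing matches the cross-entropy of any batch-aware layer within $\varepsilon$. The overheads in traffic and routing bits are polynomial in $\log n$ and $h/\varepsilon$, where $h$ is the label length. The new weights are simply labels of example tokens (Theorem 2).

3. **Limits of the conversion.** For one layer and a traffic overhead $\Lambda\in[\log^4 n,n]$, the optimal worst-case overhead in routing bits is $\Theta(\log n/\log\Lambda)$ (Theorem 3). If the experts cannot be redesigned, the traffic gap can be $\Omega(\sqrt n)$ (Theorem 4).

These results are asymptotic and are compatible with the constant-factor speedups measured in practice. They do not cover deep networks whose hidden states change with the batch.

### 1.1 Related Works

**Batch-aware expert selection.** Lynx (Gupta et al., 2024), opportunistic expert activation (Oncescu et al., 2025), XShare (Vankov et al., 2026) and BASE (Abbasi et al., 2026) reduce the set of experts loaded by a given model. Anonymous (2027) also analyzes training when one token determines a label for the whole batch. To our knowledge, no earlier result bounds the advantage of batch-aware models over all token-level models.

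**Universal set cover.** Grandoni et al. (2008) and Gupta et al. (2023) show that random demands can be assigned to sets in advance at a logarithmic loss. This is the closest earlier comparison of separate and coordinated choices. There the sets are fixed and one set satisfies a demand. Here an output may depend on all loaded experts, and Theorem 4 rules out a logarithmic bound for fixed experts.

**Direct sums.** Classical direct-sum theorems concern instances that are independent on both sides (Chakrabarti et al., 2001; Jain et al., 2003; Bar-Yossef et al., 2004), or independent databases (Pătraşcu & Thorup, 2006). Phillips et al. (2012) allow a common input, but their querying players cannot pool messages for free. In our problem, all tokens query the same weights and see the same reply. The classical embedding argument, which we use in Lemma 1, divides $A$ by $n$ and leaves $B$ unchanged. Dividing $B$ is the new step.

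**Information-theoretic tools.** We use the common-information inequality (see Hammer et al., 2000) and the idea that conditioning on sampled variables removes dependence (Montanari, 2008; Raghavendra & Tan, 2012). We also use the relation between information and Bayesian learning curves (Haussler & Opper, 1997), and message compression (Jain et al., 2003; Li & El Gamal, 2018). Theorem 4 draws on multi-point decoding along algebraic curves (Cramer et al., 2016) and on the polynomial method for closures (Nie & Wang, 2015).

## 2 THE PROPOSED CONVERSION TO TOKEN-LEVEL ROUTING

### 2.1 Existing MoE Routing Methods

**Token-level routing:** The experts used by a token depend on that token alone. The traffic of a batch is at most the size of the shared weights plus $n$ times the routed weights of one token.

**Batch-aware routing:** A router examines the whole batch and outputs a route $J$, which determines the loaded weights $M$. Selecting $k$ of $N$ experts of $w$ bits each gives
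$$A=\log\binom Nk\le k\log(eN/k),\qquad B=kw. \tag{1}$$
Logarithms have base two. A batch-aware layer can be made token-level by padding each token with $n-1$ simulated batchmates, but this loads up to $nB$ bits per batch.

### 2.2 Routing through Ghost Batches

We call the simulated batchmates *ghosts*. Our conversion places a token in several ghost batches and computes a route for each, without loading any of them. The list of routes is the address of one new expert. This expert only has to serve the tokens that could have produced all of those routes. The shared expert stores the same kind of data for some of the ghosts.

Formally, let $\theta$ denote everything that has been learned, and let $x\sim\mu$ be the token. A *protocol* consists of a shared record $\omega$ and a transcript $\tau$ such that
$$x\text{ is independent of }(\theta,\omega),\qquad x\text{ is independent of }\theta\text{ given }(\omega,\tau). \tag{2}$$
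The law of $x$ given $(\omega,\tau)$ is the token's *region*.

**Ghost step:** Suppose that $\omega$ contains the router's weights, and that the token's input to the layer is a function of $(x,\omega,\tau)$.

1. Put $(x_1,\tau_1)=(x,\tau)$. Given $(\theta,\omega)$, draw $n-1$ independent copies $(x_2,\tau_2),\dots,(x_n,\tau_n)$.
2. Apply the batch-aware router to these $n$ tokens in uniformly random order. Let $J$ be the route and $M$ the weights it would load.
3. Add $\tau_2,\dots,\tau_n$ to the shared record, and add $J$ to the transcript.

The ghost tokens themselves are not recorded. We write
$$C_0=(\omega,\tau_1,\dots,\tau_n),\qquad C=(C_0,J).$$

## 3 THEORETICAL MEMORY TRAFFIC AND GENERALIZATION GUARANTEES

### 3.1 Key Theoretical Insights

**(I1). One route reveals little about one token (Lemma 1).** A ghost step costs only $A/n$ bits of routing information, so a token can afford several steps.

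**(I2). What a token needs from a batch load is small or shared (Lemma 2).** The load has only $B$ bits. It cannot overlap heavily with the needs of many tokens unless those needs overlap with each other. Storing the data of a few ghosts removes that overlap.

**(I3). Lossy layers can be handled at all expert sizes at once (Lemma 3).** Different routes may give different predictions, so there is no exact answer to preserve. We track the losses of experts of geometrically increasing sizes. Whenever the smallest expert is noticeably worse than the batch-aware layer, a ghost step lowers the total loss of the larger ones. This can happen only a few times.

### 3.2 Problem Setup

**(a) Data model:** The variable $\theta$ has an arbitrary prior. Tokens $x_1,\dots,x_n$ are i.i.d. from $\mu$ and independent of $\theta$. A token $x$ has a label $y\sim P_\theta(\cdot\mid x)$, drawn with fresh noise, which is a string of $h\ge1$ bits. All sets are finite, and we discard values of probability zero. An architecture may depend on these distributions, but it accesses $\theta$ only through its weights.

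**(b) Batch-aware layer:** A layer with budget $(A,B)$ always reads $w_0$ bits of dense weights $Z=Z(\theta)$, which include the router's weights. From $Z$ and the batch, it chooses a route $J$ among at most $2^A$ values. It then loads a $B$-bit string $M=M(J,\theta)$. Its outputs are arbitrary functions of the batch, $Z$, $J$ and $M$. The router and outputs may also use independent random bits. When the outputs are distributions over labels, $\mathcal L$ denotes the expected cross-entropy per token.

**(c) Lossless network:** Each token has hidden states $f_0(\theta,x)=x$ and $f_1(\theta,x),\dots,f_L(\theta,x)$. Layer $\ell$ is a batch-aware layer with budget $(A_\ell,B_\ell)$. It receives the $n$ states $f_{\ell-1}(\theta,x_t)$ and always outputs the $n$ states $f_\ell(\theta,x_t)$. All layers have access to $Z$. We put $A=\sum_\ell A_\ell$ and $B=\sum_\ell B_\ell$.

**(d) Token-level network:** The network is deterministic and reads its shared weights once per batch. At each layer, a token computes an address from itself, the shared weights and the experts it has already received. It then receives a routed expert, which is a string determined by $\theta$ and its addresses so far. Addresses and weights use prefix-free codes. The traffic is the length of the shared weights plus the lengths of the routed experts of all $n$ tokens. A *shared-plus-top-1 layer* is the one-layer case with a shared expert of fixed size and a pool of $N'$ routed experts of equal size.

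### 3.3 Formal Theoretical Results

We state three lemmas about a ghost step and then the two conversions. Proofs are in Appendices B and C.

**Condition 1.** $n\ge2$ and $r\ge1$ are integers, and $\lambda=\lceil n^{1/r}\rceil$.

**Lemma 1 (A ghost step is cheap to route).** *A ghost step yields a protocol. Given $C_0$, the tokens, the layer's random bits and $J$ are jointly independent of $\theta$. In particular, $J$ can be sampled from $x$ and $C_0$ alone. Moreover,*
$$I(x;J\mid C_0)\le A/n.$$

**Lemma 2 (Exact experts shrink).** *Suppose that the layer outputs $f(\theta,x)$ exactly. Let $F_t$ be the restriction of $f(\theta,\cdot)$ to the support of the region of token $t$ before a ghost step. Let $F'$ be the restriction to the support of the real token's region after it. For every integer $1\le n'\le n$, there is $1\le m\le n'$ such that*
$$H(F'\mid C,F_2,\dots,F_m)\le B/n'.$$

Thus an expert of $B/n'$ bits shrinks by a factor $\lambda$ at the price of about $\lambda B$ shared bits.

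For a single lossy layer, fix $\eta>0$ and put
$$s_0=\lfloor B/(\eta n)\rfloor+1,\qquad s_j=\lambda^js_0\quad(1\le j\le r).$$
After $i$ ghost steps, a token has passed through $i$ successive regions. Its *level-$j$ sample* $U^j$ contains $s_j$ fresh labeled examples from each of them. We nest the samples so that $U^{j-1}$ is part of $U^j$. The Bayes loss at level $j$ is
$$D_j=H(y\mid x,\omega,\tau,U^j)\in[0,h].$$

**Lemma 3 (Excess loss forces progress).** *Assume Condition 1. After ghost step $i+1$, one can add at most $i\lambda B/\eta$ labeled examples to the shared record so that the new losses $D'_j$ satisfy*
$$D'_0-\mathcal L\le(r+1)\eta+\sum_{j=1}^r(D_j-D'_j). \tag{3}$$

**Theorem 1 (Direct sum for lossless networks).** *Assume Condition 1 and the data model (a). Consider a lossless $L$-layer batch-aware network with $B_\ell\ge n$ for all $\ell$. There is an $L$-layer token-level network that computes the same hidden states without error and has, in expectation,*

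*(i) $O(B/n)$ routed bits per token;*

*(ii) $w_0+O\big(r(n^{1/r}+L)B\big)$ shared bits;*

*(iii) $O\big(r(A/n+L)\big)$ routing bits per token.*

**Theorem 2 (Direct sum for lossy layers).** *Assume Condition 1 and the data model (a). Consider one batch-aware layer with budget $(A,B)$, where $B\ge nh$, and cross-entropy $\mathcal L$. Let $0<\varepsilon\le h$ and $\kappa=h/\varepsilon$. There is a shared-plus-top-1 layer with cross-entropy at most $\mathcal L+\varepsilon$ and*

*(i) routed experts of $O(r^2\kappa^2B/n)$ bits each;*

*(ii) a shared expert of $w_0+O(r^3\kappa^3n^{1/r}B)$ bits;*

*(iii) a pool of size $N'$, where $\log N'=O(r\kappa^2A/n+\kappa)$.*

*Apart from a copy of $Z$, all its weights are labels of example tokens.*

The implied constants are absolute. Taking $r=\lceil\log n\rceil$ gives the traffic bounds in the abstract. If $r$ and $\kappa$ are constant and $k=O(n)$, then (1) shows that the new pool is polynomial in $N/k$, with traffic overhead $O(n^{1/r})$.

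**Corollary 1 (Accuracy and other bounded losses).** *Suppose instead that the layer outputs one of $V\ge2$ decisions, and that the loss is any function of $\theta$, the token and the decision with values in $[0,1]$. For $0<\varepsilon\le1$, Theorem 2 holds for this loss with $h=\lceil\log V\rceil$ and with $\kappa$ replaced by $(V/\varepsilon)^{O(1)}$.*

## 4 SEPARATING EXAMPLES

Two constructions show which costs of the conversion cannot be removed. Proofs are in Appendix D.

**Theorem 3 (The routing overhead is necessary).** *For all integers $n\ge4$ and $g,w,\Lambda\ge1$, there is a task with $h=gw$ that one batch-aware layer solves exactly with $w_0=0$, $B=nh$ and $A/n\le g(8+\log\Lambda)$. Every one-layer token-level network with expected traffic at most $\Lambda B$ and cross-entropy at most $h/2$ uses at least $\frac g4\log(n/2)$ expected routing bits per token.*

For $\log^4n\le\Lambda\le n$, take $r=\lceil4\log n/\log\Lambda\rceil$. Theorem 1 with $L=1$, and Theorem 2 with constant $\kappa\ge2$, give traffic overhead $O(\Lambda)$ and routing overhead $O(\log n/\log\Lambda)$. Theorem 3 matches both. It bounds routing bits, and hence the size of a top-1 pool. It does not bound the storage of models that combine several routed experts per token.

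**Theorem 4 (Frozen experts admit a polynomial gap).** *For all large $n$, there is a task with labels in a prime field $\mathbb F_q$, and a pool of $O(n^8)$ experts each storing one field element, with the following properties.*

*(i) A batch-aware router loads $O(n^{3/2})$ experts and, with probability $1-O(n^{-5/2})$, determines all $n$ labels.*

*(ii) Every deterministic token-level rule that reads only this pool and has cross-entropy at most $\frac12\log q$ loads at least $n^2/20$ distinct experts per batch in expectation. This holds even if each token chooses its experts adaptively.*

## 5 CONCLUSION

On i.i.d. tokens that are independent of the weights, shared experts can replace batch-level coordination at a small asymptotic cost in traffic and routing bits. We proved this for lossless networks, with traffic overhead $O(L\log n)$, and for single lossy layers on every prediction task. The replacement requires new experts, and for one layer its trade-off with routing bits is optimal in the range of Section 4. We have not settled deep lossy networks or efficient computation of the conversion. It also remains open whether polynomial storage suffices when $k$ is much larger than $n$.

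## A PRELIMINARIES

**Information inequalities.** We use the following standard facts, also under conditioning.

(F1) If $X_1,\dots,X_n$ are independent, then $\sum_tI(X_t;J)\le H(J)$.

(F2) If $F$ is a function of $U$ and also a function of $M$, then $H(F)\le I(U;M)$.

(F3) The least expected length of a prefix-free code for $F$ lies in $[H(F),H(F)+1]$.

(F4) For finite-valued $X$ and $J$ with $I=I(X;J)$, there is a seed $\xi$, independent of $X$, such that $J$ can be represented as a function of $(X,\xi)$ and $H(J\mid\xi)\le I+\log(I+1)+4$ (Li & El Gamal, 2018). Given the seed, $J$ therefore has a prefix-free code of expected length at most $2I+6$.

(F5) Suppose that an event has probability $p$ under the joint law of $(X,Y)$, and at most $p_0$ under the product of the marginals. Then $p\log(1/p_0)\le I(X;Y)+1$, by data processing.

**Operations on protocols.** By Bayes' rule, each of the following preserves (2).

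(E1) Add to $\omega$ a variable that is independent of $(x,\tau)$ given $(\theta,\omega)$.

(E2) Add to $\tau$ an *address*, drawn from a law that depends only on $(x,\omega,\tau)$.

(E3) Add to $\tau$ a function of $(\theta,\omega,\tau)$.

Operations (E1) and (E3) leave the region unchanged. Our protocols start from $\omega=Z$ and an empty transcript, and use only these operations.

**Cost of the shared record.** Call an entry of $\omega$ *free* if its law, given $\theta$ and the earlier entries, does not depend on $\theta$. A free entry can be regenerated from the earlier entries and an independent seed. Seeds will be fixed as part of the architecture, so free entries need not be stored.

The input of an example drawn from a known region is free. So is each address in a ghost's transcript. Indeed, by (2), the law of that address given $\theta$ and the past is the law in (E2) averaged over the ghost's current region. Entries added later by (E1) do not change this law. Thus we pay only for $Z$, for labels, and for the restrictions $F_t$, including those inside ghost transcripts.

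## B PROOFS OF THE SUPPORTING LEMMAS

We treat the random ordering in a ghost step as part of the layer's random bits. The pairs $(x_t,\tau_t)$ are then exchangeable jointly with $(\theta,\omega,J,M)$. The information contained in $C_0$, and in $C$, is unchanged by permuting them.

### B.1 Proof of Lemma 1

Given $(\theta,\omega)$, the pairs $(x_t,\tau_t)$ are independent. Given $(\theta,C_0)$, the tokens are therefore independent. By (2), each is distributed according to its region, which does not depend on $\theta$. Hence $\theta,x_1,\dots,x_n$ are mutually independent given $C_0$.

The route is a function of $C_0$, the tokens and the layer's random bits. This proves the independence claim. Adding the ghost transcripts is an instance of (E1), and adding $J$ is an instance of (E2).

By (F1), $\sum_tI(x_t;J\mid C_0)\le A$. The $n$ terms are equal by exchangeability. ∎

### B.2 Proof of Lemma 2

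The support of the new region is contained in that of the old one. So $F'$ is a function of $(C,F_1)$.

It is also a function of $(C,M)$. Fix $C$ and a point $z$ in the new support. Choose values of $x_2,\dots,x_n$ and of the layer's random bits that, together with $x_1=z$, have positive probability given $C$. By Lemma 1, this choice has positive probability jointly with every $\theta$ that is possible given $C$. For each such $\theta$, the layer inputs computed from these tokens and $C_0$ are therefore the true inputs, and their route is $J$. Running the layer on them with the weights $Z$ and $M$ returns $f(\theta,z)$.

By (F2) and exchangeability,
$$H(F'\mid C,F_2,\dots,F_m)\le I(M;F_1\mid C,F_2,\dots,F_m)=I(M;F_m\mid C,F_1,\dots,F_{m-1}).$$
The right side sums over $m=1,\dots,n'$ to at most $H(M)\le B$. One of the terms is at most $B/n'$. ∎

### B.3 Proof of Lemma 3

**Step 1: choosing the shared examples.** Give each of the $n$ tokens its own nested samples, drawn from its $i$ earlier regions. Write $U^0,\dots,U^r$ for those of the real token.

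Let $m=(m_1,\dots,m_r)$ be nonnegative integers with sum at most $n$. Define $\Gamma(m)$ as the entropy of $M$ given $C$ and, for each $j$, the level-$j$ samples of $m_j$ tokens. Different levels use disjoint sets of tokens. By exchangeability, the choice of tokens does not matter.

Choose $m$ to minimize
$$\Gamma(m)+\eta\sum_{j=1}^rm_js_{j-1}.$$
Comparison with $m=0$ gives $\eta\sum_jm_js_{j-1}\le B$. Since $\eta s_0n>B$, we have $\sum_jm_j\le n-1$. All these samples can therefore be taken from ghosts. Call them $G$ and add them to the shared record by (E1). The number of examples is
$$i\sum_jm_js_j=i\lambda\sum_jm_js_{j-1}\le i\lambda B/\eta.$$

Put $C^+=(C,G)$. Increasing $m_j$ by one, using the real token, cannot lower the objective. Hence
$$I(M;U^j\mid C^+)\le\eta s_{j-1}\qquad(1\le j\le r). \tag{4}$$

**Step 2: two learning curves.** Let $O^s=((z_1,y'_1),\dots,(z_s,y'_s))$ be fresh labeled examples from the new region. By (2), these examples and $(x,y)$ are i.i.d. given $(\theta,C^+,U^r)$. Define
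$$d(j,s)=\tfrac1sH(y'_1,\dots,y'_s\mid z_1,\dots,z_s,C^+,U^j).$$
Define $d_M(j,s)$ in the same way, with $M$ added to the conditioning.

Given $C$, the inputs $z_t$ are i.i.d. and independent of $(\theta,G,U^r)$. By the chain rule, $d(j,s)$ is the average of the first $s$ terms of the sequence
$$H(y'_t\mid z_t,O^{t-1},C^+,U^j),\qquad t=1,2,\dots$$
This sequence is nonincreasing, because the examples are exchangeable and conditioning reduces entropy. Its first term is at most $D_j$, and its term $s_j+1$ equals $D'_j$. The corresponding sequence for $d_M$ is also nonincreasing. Therefore
$$d(j,s)\le D_j,\qquad d(j,s_j)\ge D'_j,\qquad d_M(j,s)\text{ is nonincreasing in }s. \tag{5}$$

We also have
$$d_M(0,s_0)\le H(y\mid x,Z,J,M)\le\mathcal L. \tag{6}$$
The first inequality holds because the first term of the sequence for $d_M$ conditions on more than $(x,Z,J,M)$. For the second, $(\theta,x_1,\dots,x_n,J)$ has the law of an ordinary run of the layer, with the real token in a uniform position. Given $(x,Z,J,M)$, the other tokens and the layer's random bits are independent of $\theta$, and hence of $y$. They cannot improve on the Bayes predictor.

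**Step 3: moving up the levels.** Put
$$\Delta(j,s)=d(j,s)-d_M(j,s)=\tfrac1sI(M;O^s\mid C^+,U^j).$$
Since $U^{j-1}$ is part of $U^j$,
$$\begin{aligned}I(M;O^s\mid C^+,U^{j-1})&\le I(M;U^j\mid C^+,U^{j-1})+I(M;O^s\mid C^+,U^j)\\&\le I(M;U^j\mid C^+)+I(M;O^s\mid C^+,U^j).\end{aligned}$$
Taking $s=s_{j-1}$ and using (4) gives
$$\Delta(j-1,s_{j-1})\le\eta+\Delta(j,s_{j-1}). \tag{7}$$
By (5),
$$\Delta(j,s_{j-1})\le D_j-d_M(j,s_j)\le D_j-D'_j+\Delta(j,s_j). \tag{8}$$
At the top level, $s_r\ge ns_0>B/\eta$, so $\Delta(r,s_r)\le B/s_r\le\eta$. Chaining (7) and (8) over $j=1,\dots,r$ yields
$$\Delta(0,s_0)\le(r+1)\eta+\sum_{j=1}^r(D_j-D'_j).$$
Finally, (5) and (6) give $D'_0-\mathcal L\le\Delta(0,s_0)$. ∎

## C PROOFS OF THE MAIN THEOREMS

### C.1 Proof of Theorem 1

**Construction.** We proceed layer by layer. The invariant before layer $\ell$ is that $f_{\ell-1}(\theta,x)$ is a function of $(x,\omega,\tau)$. It holds for $\ell=1$.

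Let $F$ denote the restriction of $f_\ell(\theta,\cdot)$ to the support of the current region. For $i=0,\dots,r$, perform a ghost step for layer $\ell$ and apply Lemma 2 with $n'=n_i:=\min(n,\lambda^i)$. Add the resulting $F_2,\dots,F_m$ to the shared record by (E1). After step $i$,
$$H(F\mid\omega,\tau)\le B_\ell/n_i. \tag{9}$$
After step $r$, add $F$ to the transcript by (E3). This is the routed expert of layer $\ell$. The token computes $f_\ell(\theta,x)=F(x)$, which restores the invariant.

**Routed bits.** Since $n_r=n$, (9) and (F3) give expected length at most $B_\ell/n+1\le2B_\ell/n$ at layer $\ell$. The total is at most $2B/n$.

**Shared bits.** Step $0$ stores no restrictions of $f_\ell$. Each step $i\ge1$ stores fewer than $n_i$ of them. By (9), their total expected length is at most
$$n_i(B_\ell/n_{i-1}+1)\le(\lambda+1)B_\ell.$$
Every step also stores $n-1$ ghost transcripts. Their addresses are free. Their routed experts from earlier layers have the same law as those of the real token, so they cost at most $2B$ expected bits together. The expected length of the record, beyond $Z$, is therefore at most
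$$r(\lambda+1)B+2(r+1)LB.$$

**Routing bits.** In each ghost step, apply (F4) to $(x,J)$ for each value of $C_0$, with a fresh seed. This leaves the joint law of $(\theta,x,\omega,\tau)$ unchanged. The memory side knows $C_0$ and the seed, so it can decode $J$. By Lemma 1, the expected length is at most $2A_\ell/n+6$.

No routed expert is read between the $r+1$ steps of a layer, so their codewords form a single address. The total expected length is at most $(r+1)(2A/n+6L)$.

**Fixing the seeds.** For almost every choice of seeds, the network is correct on all of the finitely many pairs $(\theta,x)$. By Markov's inequality, with probability at least $1/4$ all three expected costs are within a factor four of their bounds. Fix such a choice. ∎

### C.2 Proof of Theorem 2

**A protocol with small loss.** Put $K=\lceil6r\kappa\rceil$ and $\eta=h/K$. Apply Lemma 3 for $K$ successive steps and sum (3). The differences telescope to at most $rh$. Hence, after some step $i\le K$,
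$$D_0-\mathcal L\le(r+1)\eta+rh/K\le\varepsilon/2.$$
Stop at this step.

The shared record holds at most $K^2\lambda B/\eta$ labels, which occupy at most $K^3\lambda B$ bits. The labels of a level-$0$ sample occupy at most
$$Ks_0h\le K^2B/n+Kh\le2K^2B/n$$
bits. These are the sizes in (ii) and (i).

Since $x$ is independent of $\omega$, we have $I(x;\tau\mid\omega)=I(x;\omega,\tau)$. Operation (E1) leaves this quantity unchanged, and each route adds $I(x;J\mid C_0)$. By Lemma 1,
$$I(x;\tau\mid\omega)\le KA/n. \tag{10}$$

**A finite pool.** Let $\rho(\tau)$ be the law of the transcript given $\omega$, and let $\rho(\tau\mid x)$ be its law given $(\omega,x)$. The transcript contains only addresses, so it is independent of $\theta$ given $(\omega,x)$.

Consider the Bayes predictor that uses $\omega$ and a level-$0$ sample drawn for $\tau$. Let $\psi(x,\omega,\tau)$ be its expected loss at $x$, with $\theta$ drawn from its law given $\omega$. This is a conditional entropy, so it lies in $[0,h]$ for every $x$ and every $\tau$ with $\rho(\tau)>0$. Under the protocol, $\mathbb E\psi=D_0$.

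Put
$$\gamma=\frac1{6\kappa},\qquad\log c=\frac{KA/n+1}{\gamma},\qquad N'=\lceil c/\gamma\rceil.$$
This gives (iii). Draw $N'$ transcripts independently from $\rho$, and a level-$0$ sample for each. The transcripts and sample inputs are generated from $\omega$ and seeds. The labels of each sample form one routed expert.

The router scans the transcripts in order. It accepts $\tau$ with probability $\rho(\tau\mid x)/(c\rho(\tau))$ if this number is at most one, and rejects it otherwise. It selects the first accepted expert, or the first expert if none is accepted.

Let $p=p(x,\omega)$ be the probability under $\rho(\cdot\mid x)$ that $\rho(\tau\mid x)\le c\rho(\tau)$. An accepted transcript has the law $\rho(\cdot\mid x)$ conditioned on this event, which is within total variation $1-p$ of $\rho(\cdot\mid x)$. The probability that none is accepted is
$$(1-p/c)^{N'}\le e^{-p/\gamma}\le1-p+\gamma,$$
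where the last step uses convexity in $p$ and $e^{-1/\gamma}\le\gamma$.

The negative part of $\log(\rho(\tau\mid x)/\rho(\tau))$ has expectation at most $\max_{0<u\le1}u\log(1/u)<1$. So (10) and Markov's inequality give
$$\mathbb E(1-p)\le\frac{KA/n+1}{\log c}=\gamma.$$
The loss of the finite pool is therefore at most $D_0+3\gamma h\le\mathcal L+\varepsilon$.

This bound is an average over the seeds, the router's coins and the noise in the stored labels. Fix them at values for which it holds. The size bounds hold for every such choice. ∎

### C.3 Proof of Corollary 1

Let $p_\theta(\cdot\mid x)$ be the law of the layer's decision for $x$, placed at a uniform position among fresh batchmates. Consider the auxiliary task whose labels have this law.

Put $c=\lceil(9V/\varepsilon^2)^2\rceil$ and $n_0=\lceil n/c\rceil$. On a batch of $n_0$ tokens, run the layer $c$ times, with independent padding to $n$ tokens and independent random orderings. This is a batch-aware layer with budget $(cA,cB)$. Let $\hat p$ be the empirical distribution of the $c$ decisions for one token $x$.

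Fix $(\theta,x)$ and write $p=p_\theta(\cdot\mid x)$. The indicator vector of one decision has mean $p$ and total variance at most one. Its conditional mean given the $n-1$ batchmates is a symmetric function of them.

In the orthogonal decomposition of Hoeffding (1948), conditioning on only $n_0-1$ batchmates retains at most a fraction $(n_0-1)/(n-1)\le1/c$ of the variance of each positive order. Given these batchmates, the $c$ runs are independent. Hence $\mathbb E\|\hat p-p\|_2^2\le2/c$.

Predict with $\tilde p=(1-\delta)\hat p+\delta/V$, where $\delta=c^{-1/2}$. Then $\mathbb E\|\tilde p-p\|_2^2\le6/c$, and every entry of $\tilde p$ is at least $\delta/V$. Bounding relative entropy by $\chi^2$ divergence gives
$$\mathbb E\,\mathrm{KL}(p\,\|\,\tilde p)\le(\log e)\frac V\delta\cdot\frac6c\le\varepsilon^2.$$

Apply Theorem 2 to the auxiliary layer with accuracy $\varepsilon^2$. Its proof also applies unchanged when $n_0=1$. We obtain a shared-plus-top-1 layer whose prediction $p'$ satisfies $\mathbb E\,\mathrm{KL}(p\,\|\,p')\le2\varepsilon^2$. By Pinsker's inequality, the expected total variation distance between $p$ and $p'$ is at most $\varepsilon$.

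Sampling the decision from $p'$ therefore raises the loss by at most $\varepsilon$, and the sampling coins can be fixed. The budgets per token have grown by at most $c^2=(V/\varepsilon)^{O(1)}$. ∎

## D PROOFS FOR THE SEPARATING EXAMPLES

### D.1 Proof of Theorem 3

**The task.** Put $s=8\Lambda$ and $R=8ns$. Let $\theta$ consist of $g$ tables, each with $R$ independent uniform $w$-bit entries. A token is a uniform tuple $(i_1,\dots,i_g)\in[R]^g$. Its label lists entry $i_l$ of table $l$ for each $l$.

Make each entry an expert. A batch needs at most $k=gn$ of the $N=gR$ experts. By (1), $B=nh$ and $A/n\le g\log(64e\Lambda)\le g(8+\log\Lambda)$.

**A test sample.** Consider a token-level layer as in the statement. Let $Z'$ be its shared weights and $a$ its expected number of routing bits. Draw $n$ independent tokens, with addresses $\alpha_1,\dots,\alpha_n$. For each $t$, draw a group of $s$ independent tokens from the law of $x$ given $Z'$ and the address $\alpha_t$.

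Let $X$ denote these $ns$ tokens and $Y$ their labels. Given $Z'$, the groups are independent, each token is uniform, and $X$ is independent of $\theta$. Let $Q$ be the number of distinct entries requested by $X$.

**An upper bound on $Q$.** The entries that are not requested have entropy at most $w(gR-Q)$. Also $H(\theta\mid X,Z')=H(\theta\mid Z')\ge wgR-H(Z')$. Hence
$$H(Y\mid X,Z')\ge w\,\mathbb EQ-H(Z').$$
All tokens in a group use the same routed expert. Given that expert and $Z'$, each label has conditional entropy at most $h/2$. By (F3) and the traffic bound,
$$H(Z')+H(Y\mid X,Z')\le\Lambda B+nsh/2=\tfrac58nsgw.$$
So $\mathbb EQ\le\frac58nsg$.

**A lower bound on $Q$.** Fix a token of $X$ and a table $l$. A token in another group requests the same entry with probability at most $ns/R=1/8$.

Let $\alpha$ be the token's address, and put $a_l=I(i_l;\alpha\mid Z')$. The other tokens in its group are independent of $i_l$ given $(Z',\alpha)$. By data processing and (F5), one of them requests the same entry with probability at most $(a_l+1)/\log(R/s)$. By (F1) and (F3), $\sum_la_l\le a$.

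Counting entries that are requested exactly once gives
$$\mathbb EQ\ge nsg\left(\frac78-\frac{a/g+1}{\log(8n)}\right).$$
The two bounds imply $a/g+1\ge\frac14\log(8n)$, that is, $a\ge\frac g4\log(n/2)$. ∎

### D.2 Proof of Theorem 4

**A family of curves.** Choose a prime $q\in[n^4,2n^4]$ and put $b=\lceil\sqrt{2n}\rceil$. Consider the plane curves over $\mathbb F_q$ given by
$$v^b-u^{b+1}=p(u,v),\qquad\deg p<b. \tag{11}$$
Give $u$ weight $b$ and $v$ weight $b+1$. The part of highest weight in (11) is $v^b-u^{b+1}$, which is absolutely irreducible because $\gcd(b,b+1)=1$. A factorization of the equation would factor this part. So every curve (11) is absolutely irreducible.

An absolutely irreducible projective plane curve of degree $d$ over $\mathbb F_q$ has at least $q+1-(d-1)(d-2)\sqrt q$ rational points (Aubry & Perret, 1996). Here $d=b+1$, and at most $d$ points lie at infinity. For large $n$, each curve (11) therefore has at least $q/2$ points in $\mathbb F_q^2$.

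There are at most $q^{b^2}=e^{O(n\log n)}$ such curves. Choose $P\subset\mathbb F_q^2$ by keeping each point independently with probability $1/2$. A given curve has fewer than $q/8$ points in $P$ with probability $e^{-\Omega(q)}$. We may therefore fix $P$ so that every curve has at least $q/8$ points in $P$, and at least $q^2/3$ points lie outside $P$.

**The task.** Let $\theta$ be a uniformly random bivariate polynomial of degree at most $2n$. The experts are its values on $P$. A token $x$ is uniform outside $P$, and its label is $\theta(x)$. A nonzero polynomial of degree $d$ has at most $dq$ zeros, so it vanishes at a random token with probability at most $3d/q$.

**Proof of (i).** Polynomials of degree below $b$ form a space of dimension $b(b+1)/2\ge n$. For each $t$, some nonzero one vanishes at $x_1,\dots,x_{t-1}$. It is nonzero at $x_t$ except with probability at most $3b/q$.

With probability at least $1-3nb/q=1-O(n^{-5/2})$, these polynomials can therefore take arbitrary values on the batch. Some curve (11) then passes through all $n$ tokens.

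Load $2n(b+1)+1$ experts on this curve. By Bézout's theorem, two polynomials of degree at most $2n$ that agree at these points agree on the whole curve. So all $n$ labels are determined.

**Proof of (ii).** Let $S(x,\theta)\subset P$ be the experts read for token $x$, including any shared ones. Given what was read, the unknown polynomial is uniform among those that agree with $\theta$ on $S(x,\theta)$. The label is thus either determined or uniform on $\mathbb F_q$. By the loss bound, it is determined with probability at least $1/2$.

Fix $\theta$, and let $T_\theta$ be the expected number of distinct experts read by a batch. Let $W$ be the set of experts that a random token reads with probability at least $1/n$. Since $1-(1-p)^n\ge\frac12\min(1,np)$ for $p\in[0,1]$,
$$|W|+n\,\mathbb E_x|S(x,\theta)\setminus W|\le2T_\theta. \tag{12}$$

Suppose that $T_\theta\le n^2/8$. Then $|W|<\binom{n+2}2$, so some nonzero polynomial $\varphi$ of degree at most $n$ vanishes on $W$.

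Consider a token with $\varphi(x)\ne0$ and $|S(x,\theta)\setminus W|\le n$. For each point of $S(x,\theta)\setminus W$, multiply $\varphi$ by a linear polynomial that vanishes there but not at $x$. This is possible because $x\notin P$. The product has degree at most $2n$, vanishes on $S(x,\theta)$, and is nonzero at $x$. So the label of this token is not determined.

By (12) and Markov's inequality, the label is determined with probability at most $3n/q+8T_\theta/n^2$. This bound holds trivially when $T_\theta>n^2/8$. Averaging over $\theta$ gives
$$\frac12\le\frac{3n}q+\frac{8\,\mathbb ET_\theta}{n^2},$$
so $\mathbb ET_\theta\ge n^2/20$ for large $n$. ∎
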